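# An Average-Case Matrix–Vector Lower Bound for Convex Poisson Phase Retrieval with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Odor et al. proved an $O(1/t)$ rate for the Frank-Wolfe algorithm on the convex relaxation of Poisson phase retrieval, and observed a rate close to $1/t^2$. We ask how much faster a matrix-free method can be on data drawn from the statistical model. Take a signal of fixed norm in $\mathbb C^p$ and $\lceil\delta p\rceil$ complex Gaussian measurements, with $\delta$ a sufficiently large constant. Let $T\le p^\gamma$, where $\gamma>0$ is an absolute constant. We prove that any algorithm making $T$ products with the measurement matrix or its adjoint has, with high probability, objective error $\Omega(T^{-2/3}+1/r)$ per measurement, where $r$ is the rank of its output. Within this budget, no step-size rule makes Frank-Wolfe faster than $1/t$ from a rank-one start. The bound holds even for algorithms that are given the true signal, and among those it is sharp up to a constant factor.

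## 1. Introduction

In Poisson phase retrieval, a signal $x^\natural\in\mathbb C^p$ is observed through independent counts $y_i\sim\mathrm{Poisson}(|a_i^Hx^\natural|^2)$, $i=1,\dots,n$. Building on PhaseLift [5], Odor et al. [16] estimate it from a solution of

$$
f^\star:=\min_{X\in\mathcal X}f(X),\qquad f(X):=\sum_{i=1}^n\big[a_i^HXa_i-y_i\log(a_i^HXa_i)\big].\tag{1}
$$

With their rule for the trace bound, the feasible set is

$$
\mathcal X:=\{X\succeq0:\operatorname{Tr}X\le\bar y\},\qquad \bar y:=\frac1n\sum_i y_i .
$$

They prove that $t$ Frank-Wolfe iterations give error $O(1/t)$. With the Lanczos method as a subroutine, the algorithm uses the measurement matrix only through matrix–vector products. Their guarantee is a worst-case one, and their experiments with coded diffraction patterns show a rate of about $t^{-1.89}$. This leaves two questions.

1. Is $1/t$ pessimistic when the counts really follow the Poisson model?
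2. How many products does the best matrix-free method need on such data?

We study both for Gaussian measurements, with fixed signal norm and a fixed, sufficiently large ratio $n/p$. For every $\varepsilon$ between a small negative power of $p$ and a constant, reaching $f(X)-f^\star\le\varepsilon n$ takes $\Omega(\varepsilon^{-3/2})$ products. An algorithm that reaches this accuracy with at most $p^\gamma$ products must also return a matrix of rank $\Omega(1/\varepsilon)$.

The instance is not designed for the algorithm or for the accuracy: one standard distribution is hard at all these accuracies. It remains hard if $x^\natural$ is revealed, and in that setting we give a matching algorithm, with no logarithmic gap. To our knowledge, this is the first matrix–vector lower bound for (1) on data from its own statistical model.

## 2. Poisson Phase Retrieval by Matrix–Vector Products

Fix $s>0$ and $\delta>1$. Throughout, $\|x^\natural\|^2=s$ and $n=\lceil\delta p\rceil$. The matrix $A\in\mathbb C^{n\times p}$, with rows $a_i^H$, has independent $\mathcal{CN}(0,1)$ entries. Thus $s$ is the mean photon count per measurement.

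A *$T$-query algorithm* receives $y$, $\delta$ and $x^\natural$. It computes at most $T$ products $Au$ or $A^Hv$, choosing each vector adaptively, and returns some $X\in\mathcal X$. It may use randomness and unlimited computation. Its output may have any rank and need not be spanned by its queries. A lower bound in this model also applies to methods that do not know $x^\natural$.

Frank-Wolfe with Lanczos fits the model. With $z_i=a_i^HXa_i$, we have $\nabla f(X)=A^H\operatorname{diag}(1-y_i/z_i)A$. So a gradient–vector product costs two queries, and updating $z$ after a rank-one step costs one.

We write $\mathbb E_n$ for the average over the $n$ rows and $\|v\|_n^2:=\mathbb E_n|v|^2$. Products of vectors in $\mathbb C^n$ are entrywise. Define

$$
\ell_y(z):=z-y-y\log(z/y)\ge0,\qquad F(X):=\mathbb E_n\ell_y(z),
$$

with $\ell_0(z)=z$, and let $F^\star:=\min_{\mathcal X}F$. Then $F-F^\star=(f-f^\star)/n$.

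## 3. A Scalar Model for the Optimal Intensities

The good solutions that we will meet consist of a rank-one *spike* and a *diffuse part*, whose trace $q_1$ is spread over many small eigenvalues. This picture comes from the cavity analysis of synchronization problems by Javanmard, Montanari and Ricci-Tersenghi [13]. We now set up its Poisson counterpart.

Let $g,\zeta\sim\mathcal{CN}(0,1)$ and $y\mid g\sim\mathrm{Poisson}(s|g|^2)$, with $\zeta$ independent of $(g,y)$. Given $m,q_0,q_1>0$ and $\kappa_0\ge\kappa_1>0$, put $w:=mg+\sqrt{q_0}\,\zeta$ and $\omega:=|w|^2$. Define $D=D(y,\omega)\in(-\kappa_1,1]$ by

$$
(1-D)z_\star=y,\qquad z_\star:=\tau_0^2\omega+\tau_1^2q_1,\qquad \tau_j:=\frac{\kappa_j}{\kappa_j+D}.\tag{2}
$$

The solution is unique, because $(1-D)z_\star$ decreases strictly from $\infty$ to $0$. Note that $D=\ell_y'(z_\star)$. Finally, set

$$
\phi_j:=\tau_jD,\qquad \psi:=1-\tau_1=\phi_1/\kappa_1,\qquad e(y,w):=(\tau_0-1)w=-\phi_0w/\kappa_0 .
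$$

**Proposition 3.1.** *For every $s>0$ there is $\delta_0(s)$ with the following property. If $\delta\ge\delta_0(s)$, there are $m,q_0,q_1,\lambda>0$ and $\kappa_0\ge2\kappa_1\ge2$ such that $m^2+q_0+q_1=s$ and*

$$
\mathbb E\phi_1^2=\kappa_1^2/\delta,\qquad \mathbb E\phi_1=\kappa_1/\delta-\lambda,\tag{3}
$$

$$
\mathbb E\phi_0^2\omega=\kappa_0^2q_0/\delta,\qquad \mathbb E\phi_0w\bar\zeta=(\kappa_0/\delta-\lambda)\sqrt{q_0},\tag{4}
$$

$$
\mathbb E\phi_0w\bar g=-\lambda m,\qquad \mathbb EDz_\star=-\lambda s,\tag{5}
$$

$$
\Delta:=\mathbb E\phi_1|w+\zeta|^2+\lambda m^2-(1+\sqrt{q_0})^2\,\mathbb E\phi_1>0.\tag{6}
$$

*Moreover, let $w_\theta:=mg+\sum_j\theta_j\zeta_j$, with independent copies $\zeta_j$ of $\zeta$. Whenever $\|\theta\|^2=\|\theta'\|^2=q_0$,*

$$
\delta\,\mathbb E|e(y,w_\theta)-e(y,w_{\theta'})|^2\le\tfrac14\|\theta-\theta'\|^2.\tag{7}
$$

The number $\lambda$ will serve as the multiplier of the trace constraint. We show in (12) that $F^\star$ converges in probability to $F_\infty:=\mathbb E\ell_y(z_\star)$.

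## 4. Review of Upper and Lower Bounds

The guarantee of [16] was extended to self-concordant objectives by Dvurechensky et al. [7]. Zhao and Freund [19] gave affine-invariant bounds for logarithmically homogeneous barriers. Both keep the rate $1/t$ on general feasible sets. Linear rates over the spectrahedron are known under further conditions, such as an eigenvalue gap in the optimal gradient [8], and a recent variant dispenses with strict complementarity [9]. Such results suggest that natural instances may be much easier than the worst case.

The lower bounds for linear-oracle methods in [11, 14], and the recent one for strongly convex sets in [10], use constructed instances and count oracle calls. They do not address the statistical model or the work inside the oracle.

The closest result is due to Simchowitz, El Alaoui and Recht [17]. They prove that finding a leading $r$-dimensional eigenspace takes $\Omega(r\log p/\sqrt{\mathrm{gap}})$ products. Taking $r\approx1/\mathrm{gap}\approx1/\varepsilon$ suggests the exponent $3/2$ in the worst case. Their subspace and gap, however, are planted for the purpose. In (1) only one vector is planted, and we give it away. We must therefore show that the noise forces an algorithm to find a large subspace, for a gradient that depends nonlinearly on $A$. Matrix–vector lower bounds for linear systems appear in [4, 6].

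Concerning rank, Mei et al. [15] prove an $O(1/r)$ upper bound on the relative loss of rank-$r$ solutions for MaxCut-type programs. Our $1/r$ term goes in the opposite direction.

We borrow three tools. Gaussian conditioning and the iteration that builds the spike follow Bolthausen [3] and Bayati and Montanari [2]. Gaussian rank reduction for logarithmic objectives appears in Barvinok [1].

## 5. Complexity Lower Bound

**Theorem 5.1.** *There is an absolute constant $\gamma>0$ such that the following holds. For $s>0$ and $\delta\ge\delta_0(s)$, there are $c,C>0$, depending only on $(s,\delta)$, such that for $1\le T\le p^\gamma$ the output $X$ of any $T$-query algorithm satisfies*

$$
\frac{f(X)-f^\star}{n}\ \ge\ c\left(T^{-2/3}+\frac1{\operatorname{rank}X}\right)
$$

*with probability at least $1-Cp^{-1/2}$ over $A$, $y$ and the algorithm's randomness.*

Each Frank-Wolfe step raises the rank by at most one, which gives the following consequence.

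**Corollary 5.2.** *In the same setting, run $t$ Frank-Wolfe iterations from a matrix of rank at most one. Allow any step sizes and any eigenvector routine, provided the run is a $T$-query algorithm with $T\le p^\gamma$. With probability at least $1-Cp^{-1/2}$,*

$$
f(X_t)-f^\star\ge\frac{cn}{t+1}.
$$

This covers the steps $2/(t+3)$ of [16], the adaptive steps of [7, 19], and exact line search. The same argument covers away steps and full correction.

Here is the idea of the proof. An $\varepsilon$-accurate output must have a diffuse part with trace close to $q_1$ and squared Frobenius norm $O(\varepsilon)$. The algorithm must therefore have found $\Omega(1/\varepsilon)$ directions near the lower spectral edge of the gradient. These directions are fixed, up to $O(\sqrt\varepsilon)$, by a certain contraction on the space of queries. A query cannot anticipate later answers, so this contraction is almost strictly triangular. The next lemma then gives $1/\varepsilon\lesssim T\sqrt\varepsilon$.

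**Lemma 5.3.** *Let $S$ be a nilpotent $N\times N$ matrix with $\|S\|\le1$, and let $\sigma>0$. If $\|(I-S)u\|\le\sigma\|u\|$ on a subspace $\mathcal K$, then $\dim\mathcal K\le4\sigma N$.*

## 6. A Matching Construction

**Theorem 6.1.** *In the setting of Theorem 5.1, let $C\le T\le p^\gamma$ and $r\ge5$. There is a $T$-query algorithm, which uses $x^\natural$, whose output has rank at most $r$ and satisfies*

$$
\frac{f(X)-f^\star}{n}\le C\left(T^{-2/3}+\frac1r\right)
$$

*with probability at least $1-Cp^{-1/2}$.*

The algorithm builds the spike with $O(\log T)$ products. It then builds $k$ diffuse directions with $O(d)$ products each, for an error of $O(1/k+1/d^2)$. Since it uses the signal, it is not an estimator. Its role is to show that Theorem 5.1 cannot be strengthened within its query model.

## 7. Discussion

Assuming that the data follow the Poisson model does not improve the exponent in the guarantee of [16], if the error per measurement is to be bounded uniformly in the dimension and the eigenvectors are computed within our budget. The obstacle is fitting the noise, since it persists when the signal is known.

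Our results concern the objective value. They do not bound the cost of estimating $x^\natural$. They also do not cover coded diffraction patterns, photon counts that grow with $p$, or routines that use more than $p^\gamma$ products, such as exact diagonalization. In particular, they do not contradict the experiments of [16]. We have not optimized $\gamma$ or $\delta_0(s)$.

## 8. Proofs

### 8.1 Proof of Proposition 3.1

In this subsection, constants depend only on $s$ and on the exponents displayed. Consider the box

$$
\kappa_0\in[\delta/2,2\delta],\quad q_0\in\Big[\frac1{5\delta},\frac5\delta\Big],\quad \kappa_1\in[K\sqrt\delta,\delta^{0.6}],\quad q_1\in[\delta^{-0.6},\delta^{-0.3}].
$$

We choose $K\ge2$ below, and then take $\delta$ large. On the box define $\nu:=s-q_1$, $m:=\sqrt{\nu-q_0}$ and

$$
\lambda:=\frac{(q_0+q_1)/\delta}{s+2\nu/\kappa_0+2q_1/\kappa_1}\in(0,1/\delta).
$$

**Pointwise bounds.** Let $W:=1+y/(\omega+q_1)$. We have $1/2\le\tau_0\le2$ and $\tau_1\ge1/2$, so $z_\star\ge(\omega+q_1)/4$. If $D<0$, then $z_\star\ge\omega+q_1$. Hence $|D|\le W$ in all cases.

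If $\tau_1>2$, then $D<-\kappa_1/2$. In that case $W>\kappa_1/2$ and $\tau_1^2q_1\le z_\star\le2y/\kappa_1$. Since $\kappa_1^{6/5}q_1\ge1$, we always have

$$
\tau_1^2\le\max\Big\{4,\frac{2y}{\kappa_1q_1}\Big\},\qquad \tau_1^2\le4(1+y)W^{1/5}.
$$

Let a prime denote $\partial/\partial\omega$. Differentiating (2) gives

$$
0\le D'=\frac{(1-D)\tau_0^2}{z_\star+(1-D)|\partial_Dz_\star|}\le\frac{Cy}{(\omega+q_1)^2},\qquad \phi_j'=\tau_j^2D'.
$$

**Moments.** The variable $\omega$ is exponential with mean $\nu\in[s/2,s]$, and $g\mid w\sim\mathcal{CN}(mw/\nu,q_0/\nu)$. Therefore, for integers $k\ge1$,

$$
\mathbb E[y\mid w]=\frac{sm^2\omega}{\nu^2}+\frac{sq_0}\nu,\qquad \mathbb E[y^k\mid w]\le C_k(\omega+q_1)(1+\omega)^{k-1}.
$$

Integrating over $\omega$ yields, for fixed $j,a\ge0$,

$$
\mathbb E(1+y)^jW^a\le\begin{cases}C,&a<2,\\ Cq_1^{2-a},&a>2,\end{cases}\qquad \mathbb P(W>t)\le Ct^{-2}.\tag{8}
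$$

For the tail bound we used $\mathbb P(y>x\mid w)\le\mathbb E[y^3\mid w]\min\{1,x^{-3}\}$, which holds because $y$ is an integer. The bounds (8) remain valid if the coefficient of $\zeta$ in $w$ is decreased.

**Limits.** Let $\delta\to\infty$ along any sequence of points of the boxes. Almost surely, $\omega\to\mu:=s|g|^2$, $\phi_j\to1-y/\mu$ and $\phi_j'\to y/\mu^2$. It follows that, uniformly on the box and for $j=0,1$,

$$
\mathbb E(\phi_0+\omega\phi_0')\to1,\quad \mathbb E\phi_0\phi_j\omega\to1,\quad \mathbb E\omega\phi_1'\to1,\quad \mathbb E\phi_1'\bar w\zeta\to0.\tag{9}
$$

Indeed, each integrand is bounded in modulus by $C(1+y+\omega+|\zeta|)^2W^{1.7}$, which is uniformly integrable by (8) and Hölder's inequality. Fatou's lemma also gives $\mathbb E\phi_1^2\to\infty$, since $\mathbb E(1-y/\mu)^2=\mathbb E\mu^{-1}=\infty$.

**The mean of $\phi_1$.** Let $D^\circ:=1-y/(\omega+q_1)$. We have $\mathbb E[y\mid w]=(1+O(q_1))\omega+O(q_0)$ and $q_0=o(q_1)$. Hence $\mathbb ED^\circ\asymp q_1\log\delta$. Next,

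$$
D-D^\circ=\frac{y}{\omega+q_1}\cdot\frac{(\tau_0^2-1)\omega+(\tau_1^2-1)q_1}{z_\star}.
$$

Where $W\le\kappa_1/2$, we have $|\tau_j^2-1|\le6W/\kappa_j$, so $|D-D^\circ|\le C(W^2/\kappa_0+q_1W^3/\kappa_1)$. Elsewhere $|D-D^\circ|\le2W$. By (8),

$$
\mathbb E|D-D^\circ|\le C_1/\kappa_1,
$$

with $C_1$ independent of $K$. Finally, $D-\phi_1=\tau_1D^2/\kappa_1$ is nonnegative and has mean at most $Cq_1^{-0.1}/\kappa_1$. Fix $K\geq 2$ with $K^2>2C_1$.

**Solving (3) and (4).** We use the Poincaré–Miranda theorem: a continuous map from a box to $\mathbb R^4$ has a zero if each component has opposite signs on the corresponding pair of opposite faces. The following components are continuous by dominated convergence.

- $\kappa_0/\delta-\lambda-\mathbb E(\phi_0+\omega\phi_0')$ has opposite signs on the two $\kappa_0$-faces, by (9).
- $\kappa_0^2q_0/\delta-\mathbb E\phi_0^2\omega$ has opposite signs on the two $q_0$-faces, by (9).
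- $\kappa_1^2/\delta-\mathbb E\phi_1^2$ is negative at $\kappa_1=K\sqrt\delta$, since $\mathbb E\phi_1^2\to\infty$. It is positive at $\kappa_1=\delta^{0.6}$, since $\mathbb E\phi_1^2\le Cq_1^{-0.2}\le C\delta^{0.12}$.
- $\mathbb E\phi_1+\lambda-\kappa_1/\delta$ is at most $(C_1/K-K+o(1))\delta^{-1/2}<0$ at $q_1=\delta^{-0.6}$. It is at least $c\delta^{-0.3}\log\delta-C\delta^{-0.4}>0$ at $q_1=\delta^{-0.3}$.

Gaussian integration by parts gives $\mathbb E\phi_jw\bar\zeta=\sqrt{q_0}\,\mathbb E(\phi_j+\omega\phi_j')$. So a common zero satisfies (3) and (4).

**Proof of (5).** Put $J:=m(\mathbb E\phi_0w\bar g+\lambda m)$. By (4), $\mathbb E\phi_0\omega=\kappa_0q_0/\delta-\lambda\nu+J$. Using $\tau_j=1-\phi_j/\kappa_j$, (3), (4) and the definition of $\lambda$, we find

$$
\mathbb EDz_\star=J-\lambda s,\qquad \mathbb Ez_\star-s=-\lambda s-2J/\kappa_0 .
$$

The left sides agree, since $Dz_\star=z_\star-y$. Hence $J=0$.

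**Proof of (6).** We have $\phi_0-\phi_1=(\kappa_1^{-1}-\kappa_0^{-1})\phi_0\phi_1$. Integration by parts and $J=0$ give

$$
\Delta=\frac{(\kappa_0-\kappa_1)q_0}{\delta}-(\kappa_1^{-1}-\kappa_0^{-1})\,\mathbb E\phi_0\phi_1\omega+\sqrt{q_0}\,\mathbb E\big[2\omega\phi_1'+\phi_1'\bar w\zeta\big].
$$

By (9), $\Delta\ge(2/\sqrt5-1/K-o(1))\delta^{-1/2}>0$.

**Proof of (7).** The real Jacobian of $w\mapsto e(y,w)$ has norm at most $(|\phi_0|+2\omega\phi_0')/\kappa_0\le CW/\delta$. Integrate along the segment from $\theta$ to $\theta'$, on which (8) applies. By Cauchy–Schwarz and $\mathbb EW^4\le Cq_1^{-2}$, the left side of (7) is at most $C\|\theta-\theta'\|^2/(\delta q_1)$. Since $\delta q_1\ge\delta^{0.4}$, the claim follows. ∎

### 8.2 Proof of Theorems 5.1 and 6.1

Fix the parameters of Proposition 3.1. From now on, constants may depend on $(s,\delta)$, and $p$ is large. The pointwise bounds above give

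$$
|D|\le C,\qquad \tau_1\le C\sqrt{1+y},\qquad D'\le Cy,\qquad z_\star\ge q_1/4 .
$$

**Rounds.** We start with $u_0:=x^\natural/\sqrt s$, $g:=Au_0$ and $y$. Round $j=1,\dots,N$ has two steps.

1. Choose a unit vector $v_j\perp v_1,\dots,v_{j-1}$ and observe $A^Hv_j$.
2. Choose a unit vector $u_j\perp u_0,\dots,u_{j-1}$ and observe $Au_j$.

By Gram–Schmidt, one round can simulate any query. A round is *aligned* if $u_j$ is the normalized component of $A^Hv_j$ orthogonal to $u_0,\dots,u_{j-1}$. Let $\mathcal U:=\operatorname{span}(u_0,\dots,u_N)$, and let $u_\perp$ denote the component of $u$ orthogonal to $u_0$.

**Conventions.** The auxiliary results assume $T_0\le T\le p^{2\gamma}$ and $N\le p^{3\gamma}$, where $T_0$ is a large constant. Put $\eta:=T^{-2}$ and $t_0:=\lceil2\log_2T\rceil+2$.

An error is *negligible* if it is $O(N^{C_0}p^{-1/8})$ for an absolute constant $C_0$, uniformly over bounded arguments. We write $\approx$ for equality up to such an error, measured in $\|\cdot\|_n$ on $\mathbb C^n$. Only finitely many values of $C_0$ occur. We take $\gamma$ small enough that all negligible errors are at most $\eta$.

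**Lemma 8.1.** *There are vectors $\zeta_0=g,\zeta_1,\dots,\zeta_N\in\mathbb C^n$ such that, for $j\ge1$, $\zeta_j$ is computable after round $j$ and is standard Gaussian given the history through the choice of $u_j$. Define linear maps on $\mathcal U$ by $Gu_j:=\zeta_j$ and $B:=A-G$. Then $Bu_0=0$ and $Bu_j\in\operatorname{span}(v_1,\dots,v_j)$. With probability at least $1-C/p$, the following hold.*

1. *$\|A\|\le3\sqrt n$, and $\|Bu\|_n^2\le\|u_\perp\|^2/\delta$ up to a negligible error for $u\in\mathcal U$.*
2. *If round $j$ is aligned, then $Bu_j\approx\sqrt p\,v_j$ and $\mathbb E_n[\overline{Bu}\,Bu_j]\approx u^Hu_j/\delta$ for $u\in\mathcal U$.*
3. *Fix a family of functions $\varphi_\vartheta$ of a row $R=(y,\zeta_0,\dots,\zeta_N)$, where $\vartheta$ ranges over a ball of radius $C$ in dimension $CN^2$. Suppose the values, and the Lipschitz constants in $\vartheta$, are at most $C(1+\|R\|)^{10}$. Then $\sup_\vartheta|\mathbb E_n\varphi_\vartheta-\mathbb E\varphi_\vartheta|\le p^{-1/4}$.*

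*Proof.* See Section 8.4.

We apply part 3 to finitely many families, with $\vartheta$ listing the coordinates of some vectors in the basis $(u_j)$. The pointwise bounds verify its hypotheses. By uniformity, $\vartheta$ may depend on the data, and it is held fixed inside $\mathbb E$. In particular, $\bar y\approx s$.

The first $t_0$ rounds will produce a vector $b\in\operatorname{span}(u_1,\dots,u_{t_0})$ with $\|b\|^2=q_0$. Given $b$, set

$$
x_\star:=mu_0+b,\qquad x_\diamond:=x_\star+b/\sqrt{q_0},\qquad w:=Gx_\star .
$$

Evaluate the functions of Section 3 row by row at $(y_i,w_i)$, and define

$$
M:=\frac1nA^H\operatorname{diag}(D)A+\lambda I,\qquad \mathcal P(u):=\mathbb E_n\frac{|Au-\tau_1Gu|^2}{\tau_1}.
$$

Let $\mathcal U':=\{u\in\mathcal U:u\perp u_0,b\}$. Each $u\in\mathcal U$ has a unique decomposition $u=\alpha x_\star+\beta x_\diamond+u'$ with $u'\in\mathcal U'$, and $|\alpha|+|\beta|\le C\|u\|$.

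**Lemma 8.2.** *The first $t_0$ rounds and $b$ can be chosen so that, for any strategy in the later rounds, the following hold with probability at least $1-C/p$.*

1. *$\|Ax_\star-\tau_0w\|_n\le C\eta$.*
2. *$u^HMu\ge c\big(|\beta|^2+\mathcal P(u')\big)-C\eta\|u\|^2$ for all $u\in\mathcal U$.*
3. *$|v_l^H(\psi\zeta_j)|\le C\log^2p$ whenever $j>t_0$ and $l\le j$.*

*Proof.* See Section 8.5.

All runs below begin with these $t_0$ rounds. Let $L(X):=F(X)+\lambda(\operatorname{Tr}X-s)$. The inequality $x-1-\log x\ge(\sqrt x-1)^2$ implies

$$
\ell_y(z)\ge\ell_y(z_\star)+D(z-z_\star)+\frac y{z_\star}(\sqrt z-\sqrt{z_\star})^2 .
$$

Average this over the rows and use (5). For every $X\succeq0$, we get

$$
L(X)-F_\infty\ge\operatorname{Tr}(MX)+\mathbb E_n\frac y{z_\star}(\sqrt z-\sqrt{z_\star})^2-C\eta .\tag{10}
$$

Since $\bar y\approx s$, we also have

$$
F(X)\ge L(X)-C\eta\qquad\text{for }X\in\mathcal X.\tag{11}
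$$

**Proposition 8.3.** *Let $N\le3T$. With probability at least $1-C/p$, every $X\succeq0$ with range in $\mathcal U$ satisfies*

$$
L(X)-F_\infty\ge c\,(T^{-2/3}+1/\operatorname{rank}X).
$$

*Proof.* See Section 8.6.

**Proposition 8.4.** *For $r\ge5$, some $T$-query algorithm returns $X\in\mathcal X$ of rank at most $r$ such that, with probability at least $1-Cp^{-1/2}$,*

$$
F(X)\le F_\infty+C(T^{-2/3}+1/r).
$$

*Proof.* See Section 8.7.

**The optimal value.** We claim that, with probability at least $1-Cp^{-1/2}$,

$$
|F^\star-F_\infty|\le Cp^{-\gamma}.\tag{12}
$$

Take $T=r=\lfloor p^{2\gamma}\rfloor$. Proposition 8.4 gives the upper bound on $F^\star$.

For the lower bound, note that $\|M\|< C_2$ for a constant $C_2$. After the first $t_0$ rounds, run $\lceil T\log^2p\rceil$ steps of the power method on $C_2I-M$ from a random unit vector, and query the result. This takes at most $p^{3\gamma}$ rounds. With probability at least $1-C/p$, the starting vector has squared overlap at least $p^{-3}$ with a bottom eigenvector of $M$. The final Rayleigh quotient is then at most $\lambda_{\min}(M)+C/T$. Lemma 8.2(2) gives $\lambda_{\min}(M)\ge-C/T$. Now (10) and (11) prove (12).

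Theorem 6.1 follows from Proposition 8.4 and (12).

**Arbitrary outputs.** Consider a $T$-query algorithm with $T\le p^\gamma$. By adding dummy queries and decreasing $c$, we may assume $T\ge T_0$. Simulate it after the first $t_0$ rounds, and let $X$ be its output. Draw fresh standard Gaussian vectors $\xi_1,\dots,\xi_T\in\mathbb C^p$, query each $X^{1/2}\xi_a$, and put

$$
\tilde X:=\frac1T\sum_{a=1}^TX^{1/2}\xi_a\xi_a^HX^{1/2}.
$$

Then $N\le3T$, the range of $\tilde X$ lies in $\mathcal U$, and $\operatorname{rank}\tilde X\le\operatorname{rank}X$.

Let $\Gamma_k$ denote a mean of $k$ independent standard exponentials. It satisfies $-\mathbb E\log\Gamma_k\le1/k$. Given $(A,y,X)$, each $a_i^H\tilde Xa_i$ has the law of $z_i\Gamma_T$, so

$$
\mathbb E[L(\tilde X)\mid A,y,X]\le L(X)+\bar y/T .
$$

By Markov's inequality, outside an event of probability $CT/p$, the conditional probability that Proposition 8.3 fails is at most $1/T$. Since $L\ge-\lambda s$ always, we obtain

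$$
L(X)\ge F_\infty+c\,(T^{-2/3}+1/\operatorname{rank}X)-C/T .
$$

Combine this with (11) and (12). For large $T_0$, the terms of order $1/T$ are absorbed, and Theorem 5.1 follows. ∎

### 8.3 Proof of Lemma 5.3

Let $Y:=((1+2\sigma)I-S)^{-1}$. Since $\|S\|\le1$, we have $\|Y\|\le1/(2\sigma)$ and $Y+Y^H\succeq0$. Since $S$ is nilpotent, $\operatorname{Tr}Y=N/(1+2\sigma)$.

For a unit vector $u\in\mathcal K$, the identity $2\sigma Yu=u-Y(I-S)u$ gives $\operatorname{Re}u^HYu\ge1/(4\sigma)$. Summing over an orthonormal basis of $\mathcal K$ yields $\dim\mathcal K/(4\sigma)\le N$. ∎

### 8.4 Proof of Lemma 8.1

Let $P_j$ and $\Pi_j$ be the projections onto the orthogonal complements of $\{u_0,\dots,u_j\}$ and $\{v_1,\dots,v_j\}$, respectively. The counts depend on $A$ only through $Au_0$. By induction and unitary invariance, the unexplored block $\Pi_jAP_j$ is standard Gaussian on these complements, given the history after round $j$. The same holds for $\Pi_jAP_{j-1}$ in the middle of the round. We can therefore write

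$$
P_{j-1}A^Hv_j=P_{j-1}h_j,\qquad \Pi_jAu_j=\Pi_j\zeta_j,
$$

where each of $h_j,\zeta_j$ is standard Gaussian given the preceding history. Their missing components are drawn with auxiliary randomness. It follows that

$$
Bu_j=\sum_{l\le j}v_l\,(h_l^Hu_j-v_l^H\zeta_j).
$$

Let $V$ and $H$ have columns $v_l$ and $h_l$. The variables $v_l^H\zeta_j$ for $l\le j$, and $h_l^Hu_j$ for $j<l$, are standard Gaussian. By standard tail bounds [18], with probability at least $1-C/p$ they all have modulus at most $\log p$, and

$$
\|H^HH-pI\|\le N\sqrt p\log p,\qquad \|A\|\le3\sqrt n .
$$

Thus $\|B-VH^H\|\le CN\log p$ on $\mathcal U$. Together with $Bu_0=0$, this proves part 1.

In an aligned round, $\|h_j-\sqrt p\,u_j\|\le CN\log p$. Hence $Bu_j\approx\sqrt p\,v_j$, and $\mathbb E_n[\overline{Bu}\,Bu_j]\approx\sqrt p\,u^Hh_j/n\approx u^Hu_j/\delta$. This is part 2.

For part 3, the rows $R_i$ are i.i.d., and $y_i$ is geometric. Truncating at $\|R\|\le N\log^2p$ therefore changes probabilities and expectations by $O(1/p)$. Apply Hoeffding's inequality on a $1/n$-net of parameters, whose cardinality is $\exp(O(N^2\log p))$. The uniform deviation is at most

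$$
C(N\log^2p)^{10}\sqrt{N^2\log p/n},
$$

which is $o(p^{-1/4})$ for small $\gamma$. ∎

### 8.5 Proof of Lemma 8.2

**The spike.** Make the first $t_0$ rounds aligned. Take any $v_1$, and set $b^1:=\sqrt{q_0}\,u_1$. Given $b^j$, let $e^j:=e(y,mg+Gb^j)\in\mathbb C^n$. Choose $v_{j+1}$ so that $e^j\in\operatorname{span}(v_1,\dots,v_{j+1})$, and put

$$
b^{j+1}:=\frac{\sqrt{q_0}}{\|e^j\|}\sum_{l=1}^{j+1}(v_l^He^j)\,u_l .
$$

Every $b^j$ has squared norm $q_0$. By (4), $\|e^j\|_n^2\approx q_0/\delta$, so Lemma 8.1(2) gives $Bb^{j+1}\approx e^j$. By (7) and Lemma 8.1(3),

$$
\|b^{j+1}-b^j\|\approx\sqrt\delta\,\|e^j-e^{j-1}\|_n\le\tfrac12\|b^j-b^{j-1}\|+\eta .
$$

Set $b:=b^{t_0}$. Then $\|Bb-e(y,w)\|_n\le C\eta$. Since $Ax_\star=w+Bb$, part 1 follows.

**Stationarity.** Let $u\in\mathcal U$ be a unit vector. By part 1,

$$
u^HMx_\star=\mathbb E_n[\overline{Gu}\,\phi_0w]+\mathbb E_n[\overline{Bu}\,\phi_0w]+\lambda u^Hx_\star+O(\eta).
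$$

By (4) and (5), the first term is $(\kappa_0/\delta)u^Hb-\lambda u^Hx_\star+O(\eta)$. For the second, use $\phi_0w=-\kappa_0e(y,w)$, replace $e(y,w)$ by $Bb$, and apply Lemma 8.1(2). The result is $-(\kappa_0/\delta)u^Hb+O(\eta)$. Hence $|u^HMx_\star|\le C\eta$.

**Coercivity.** Put $\tilde u:=\beta x_\diamond+u'$. By stationarity, $u^HMu=\tilde u^HM\tilde u+O(\eta)$. For complex numbers $a,h$, completing the square gives

$$
D|a+h|^2=\phi_1|a|^2-\kappa_1|h|^2+\frac{\kappa_1}{\tau_1}|h+\psi a|^2 .
$$

Apply this row by row with $a=G\tilde u$ and $h=B\tilde u$:

$$
\tilde u^HM\tilde u=\mathbb E_n\phi_1|G\tilde u|^2-\kappa_1\|B\tilde u\|_n^2+\lambda\|\tilde u\|^2+\kappa_1\mathcal P(\tilde u).
$$

With coordinates held fixed, a row of $Gu'$ is independent of the corresponding row of $(y,g,Gb)$. So the first term is

$$
\mathbb E_n\phi_1|G\tilde u|^2\approx|\beta|^2\,\mathbb E\phi_1|w+\zeta|^2+\|u'\|^2\,\mathbb E\phi_1 .
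$$

Also, $\|\tilde u_\perp\|^2=|\beta|^2(1+\sqrt{q_0})^2+\|u'\|^2$. Insert Lemma 8.1(1). The terms in $\|u'\|^2$ cancel by (3), and (6) leaves

$$
\tilde u^HM\tilde u\ge\Delta|\beta|^2+\kappa_1\mathcal P(\tilde u)-C\eta .
$$

Since $\mathcal P(u')\le2\mathcal P(\tilde u)+C|\beta|^2$, part 2 follows.

**Causality.** For $j>t_0$ and $l\le j$, both $\psi$ and $v_l$ are determined before $\zeta_j$ is drawn. Thus $v_l^H(\psi\zeta_j)$ is conditionally Gaussian, with variance at most $C(1+\max_iy_i)$. With probability at least $1-C/p$ we have $\max_iy_i\le\log^2p$, and a union bound gives part 3. ∎

### 8.6 Proof of Proposition 8.3

Work on the events of Lemmas 8.1 and 8.2. Put $\varepsilon:=\max\{L(X)-F_\infty,\eta\}$. It suffices to show that $\varepsilon\ge cT^{-2/3}$ and $\varepsilon\ge c/\operatorname{rank}X$, because the first bound exceeds $\eta$ for $T\ge T_0$. We may assume that $\varepsilon$ is below a small constant. Since $F\ge0$ and $\lambda>0$, we then have $\operatorname{Tr}X\le C$.

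Write $X=\sum_{a=0}^Nx_ax_a^H$ with $x_a=\alpha_ax_\star+\beta_ax_\diamond+x_a'$. The matrix $X':=\sum_ax_a'x_a'^H$ is the compression of $X$ to $\mathcal U'$. By (10) and Lemma 8.2(2),

$$
\sum_a|\beta_a|^2+\sum_a\mathcal P(x_a')+\mathbb E_n\frac y{z_\star}(\sqrt z-\sqrt{z_\star})^2\le C\varepsilon .\tag{13}
$$

**Step 1: $X'$ is diffuse.** Define

$$
\tilde z:=\sum_a|\alpha_a\tau_0w+\tau_1Gx_a'|^2,\qquad \chi:=\mathbf 1\{y=1\}/z_\star\le C .
$$

On rows with $y=1$, $\tau_1$ is bounded. The triangle inequality, Lemma 8.2(1) and (13) therefore give $\mathbb E_n\chi(\sqrt z-\sqrt{\tilde z})^2\le C\varepsilon$. Using (13) again,

$$
\mathbb E_n\chi(\sqrt{\tilde z}-\sqrt{z_\star})^2\le C\varepsilon .
$$

By Lemma 8.1(3), we may replace $\mathbb E_n$ by $\mathbb E$. Cauchy–Schwarz then gives $\mathbb E\chi|\tilde z-z_\star|\le C\sqrt\varepsilon$.

Given $(y,w)$, the variable $\tilde z-z_\star$ is a polynomial of degree at most two in Gaussians. Its variance is at least $\tau_1^4\|X'\|_F^2$, and its mean is

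$$
\tau_0^2\omega\Big(\sum_a|\alpha_a|^2-1\Big)+\tau_1^2(\operatorname{Tr}X'-q_1).
$$

For such a polynomial $Q$, hypercontractivity [12] gives $\|Q\|_4\le3\|Q\|_2$, and hence $\|Q\|_2\le9\|Q\|_1$. So the conditional $L^1$ norm controls both the mean and the standard deviation.

The map $(t,t')\mapsto\mathbb E\chi|t\tau_0^2\omega+t'\tau_1^2|$ is a fixed norm on $\mathbb R^2$. Indeed, $\tau_0^2\omega$ is positive and tends to zero as $\omega\to0$, while $\tau_1^2\ge1/4$. We conclude that

$$
|\operatorname{Tr}X'-q_1|+\|X'\|_F\le C\sqrt\varepsilon .
$$

In particular, $\operatorname{Tr}X'\ge q_1/2$, and

$$
\operatorname{rank}X\ge(\operatorname{Tr}X')^2/\|X'\|_F^2\ge c/\varepsilon .
$$

**Step 2: $\mathcal P$ is small on a large subspace.** Let $\mathcal K\subseteq\mathcal U'$ be the spectral subspace of the form $\mathcal P$ for eigenvalues at most $C'\varepsilon$. For a large constant $C'$, (13) shows that $X'$ has trace at most $q_1/4$ on the orthogonal complement of $\mathcal K$. Thus $q_1/4\le\sqrt{\dim\mathcal K}\,\|X'\|_F$, and $\dim\mathcal K\ge c/\varepsilon$. With $\mathcal U'':=\operatorname{span}(u_j:j>t_0)\subseteq\mathcal U'$, we get

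$$
\dim(\mathcal K\cap\mathcal U'')\ge c/\varepsilon-t_0 .
$$

**Step 3: a nilpotent contraction.** Define $S$ on $\mathcal U''$ by

$$
\tilde u^HSu:=-\delta\,\mathbb E_n[\overline{\psi G\tilde u}\,Bu].
$$

By (3), $\delta\,\mathbb E_n[\psi^2\,\overline{G\tilde u}\,Gu]\approx\tilde u^Hu$ on this space. Cauchy–Schwarz and Lemma 8.1(1) then give $\|S\|\le1$ up to a negligible error. Since $Au-\tau_1Gu=Bu+\psi Gu$, we also have

$$
\tilde u^H(I-S)u\approx\delta\,\mathbb E_n\big[\overline{\psi G\tilde u}\,(Au-\tau_1Gu)\big].
$$

As $\mathbb E_n\tau_1\psi^2|G\tilde u|^2\le C\|\tilde u\|^2$, the right side has modulus at most $C\|\tilde u\|\sqrt{\mathcal P(u)}$. Hence $\|(I-S)u\|\le C\sqrt\varepsilon\,\|u\|$ on $\mathcal K\cap\mathcal U''$.

Now let $j\ge k>t_0$. The vector $Bu_k$ lies in $\operatorname{span}(v_1,\dots,v_k)$ and has Euclidean norm $O(\sqrt n)$. By Lemma 8.2(3),

$$
|u_j^HSu_k|\le C\sqrt{N/n}\,\log^2p .
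$$

Set these entries to zero and rescale. This gives a strictly triangular contraction within $O(\eta)$ of $S$. Lemma 5.3, applied with $\sigma=C\sqrt\varepsilon$, yields

$$
c/\varepsilon\le t_0+CT\sqrt\varepsilon .
$$

Since $t_0=O(\log T)$, it follows that $\varepsilon\ge cT^{-2/3}$. ∎

### 8.7 Proof of Proposition 8.4

**Construction.** Let $k:=\min\{r-2,\lfloor T^{2/3}\rfloor\}\ge3$ and $d:=\lfloor T^{1/3}/4\rfloor$. After the first $t_0$ rounds, run $k$ chains of aligned rounds, indexed by $(a,j)$ with $1\le a\le k$ and $0\le j\le d$. The total number of products is $1+2t_0+2k(d+1)\le T$.

Choose $v_{a,0}$ arbitrarily, and obtain $v_{a,j+1}$ from $-\psi\zeta_{a,j}$ by Gram–Schmidt. By (3) and Lemma 8.2(3), $\sqrt p\,v_{a,j+1}\approx-\psi\zeta_{a,j}$. Lemma 8.1(2) then gives

$$
Au_{a,j+1}\approx\zeta_{a,j+1}-\psi\zeta_{a,j}.
$$

Let $\theta_j:=\sqrt{2/(d+1)}\,\sin(\pi j/(d+1))$ for $0\le j\le d+1$. Then $\sum_j\theta_j^2=1$ and $\sum_j\theta_j\theta_{j+1}=\rho:=\cos(\pi/(d+1))$. The unit vectors $x_a:=\sum_{j=1}^d\theta_ju_{a,j}$ satisfy

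$$
Ax_a\approx\sum_{j=0}^d(\theta_j-\psi\theta_{j+1})\,\zeta_{a,j}.
$$

Given the first $t_0$ rounds, the entries on the right are centered Gaussians, independent across rows and chains. Their variance is

$$
\sigma^2=\tau_1^2+2(1-\rho)\psi=\tau_1^2\,(1+O(d^{-2})),
$$

uniformly over rows, because $|\psi|\le2\tau_1^2$. Define

$$
X^\circ:=x_\star x_\star^H+\frac{q_1}k\sum_{a=1}^kx_ax_a^H+\frac1Tu_0u_0^H .
$$

This matrix has rank at most $k+2$ and trace $s+1/T$. The algorithm returns $X:=\bar yX^\circ/(s+1/T)\in\mathcal X$. The rescaling changes $F$ by $O(1/T)$.

**Ideal intensities.** Let $z'$ be the intensities of the first two terms of $X^\circ$. Then $\|\sqrt{z'}-\sqrt{z^\circ}\|_n\le C\eta$, where

$$
z^\circ:=\tau_0^2\omega+q_1\sigma^2\Gamma .
$$

Here the entries of $\Gamma$ are independent copies of $\Gamma_k$, independent of the first $t_0$ rounds.

The conditional mean of $z^\circ$ is $\bar z=z_\star(1+O(d^{-2}))$. By concavity, $\log(z^\circ/\bar z)\ge(q_1\sigma^2/\bar z)\log\Gamma$. So $\ell_y(z^\circ)$ has conditional mean at most

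$$
\ell_y(z_\star)+C(z_\star+y)/d^2+y/k ,
$$

and conditional variance at most $C(z_\star+y)^2$. By Chebyshev's inequality and Lemma 8.1(3), with probability at least $1-CT^2/p$,

$$
\mathbb E_n\ell_y(z^\circ)\le F_\infty+C(d^{-2}+k^{-1}).
$$

**Actual intensities.** The intensities of $X^\circ$ are $z=z'+|g|^2/T$, so $\mathbb E_nz\le\mathbb E_nz^\circ+C/T$. For the logarithmic term, distinguish whether $|\sqrt{z'}-\sqrt{z^\circ}|\le\sqrt{z^\circ}/2$. In both cases,

$$
\log\frac{z^\circ}z\le|\sqrt{z'}-\sqrt{z^\circ}|\cdot\Lambda,\qquad \Lambda:=\frac{4+2\log_+(Tz^\circ/|g|^2)}{\sqrt{z^\circ}} .
$$

Since $z^\circ\ge c\Gamma$, we have

$$
y^2\Lambda^2\le Cy^2(1+\Gamma^{-1})\big(\log T+\big|\log|g|\big|\big)^2 .
$$

The right side is i.i.d. across rows and has second moment $O(\log^4T)$, because $k\ge3$. Thus $\|y\Lambda\|_n\le C\log T$ with probability at least $1-C/p$. Cauchy–Schwarz now gives

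$$
F(X^\circ)\le\mathbb E_n\ell_y(z^\circ)+C/T+C\eta\log T\le F_\infty+C(T^{-2/3}+1/r).\qquad∎
$$
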